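# Orthogonal Series Estimates of Probability Densities and the Necessity of Haar Growth for Density-Free Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Haar functions are of size $j^{1/2}$, and the Haar expansion of every density converges almost everywhere. This size is shown to be critical. For every orthonormal system with $|g_j|\le G_j=o(j^{1/2})$, the expansion of some density diverges at almost every point where the averages $n^{-1}\sum_{j\le n}g_j^2$ have a positive lower limit. It diverges on a set of positive measure unless these averages tend to zero locally in measure, and this exception cannot be removed. Apart from the exception, the slowest possible divergence is of order $(\log\log(n/G_n^2))^{1+o(1)}$ when $G_n$ and $n/G_n^2$ are nondecreasing. Consequences for pointwise classification decisions are derived.**

## I. Introduction

Suppose that a density $f$ on a $\sigma$-finite measure space $(A,\mu)$ is to be recovered from independent observations $X_1,\dots,X_n$. Fix a real orthonormal system $g_1,g_2,\dots$ such that
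$$|g_j(x)|\le G_j,\qquad x\in A,\tag{1}$$
where the numbers $G_j$ are finite and nondecreasing. Write
$$S_nf=\sum_{j=1}^n g_j\int fg_j\,d\mu .$$
The estimate of Čencov [4] and its sequential version, due to Rutkowski [20], are
$$\tilde f_n(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^{N(n)}g_j(X_i)g_j(x),\qquad 
\hat f_n(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^{N(i)}g_j(X_i)g_j(x).\tag{2}$$
The consistency theorems of [20] rest on a variance condition involving $G_j$ and on the hypothesis
$$S_{N(n)}f\to f\quad\text{almost everywhere.}\tag{3}$$
For the Haar system, (3) holds for every density [1], so the resulting classification procedures are density-free. This system has $G_j$ of order $j^{1/2}$, which confines $N(n)=[n^t]$ to $t<1/4$ in [20]. Such truncations run through all large integers. We therefore ask whether a system with smaller $G_j$ can give $S_nf\to f$ almost everywhere for every density.

Kolmogorov [12] showed that the trigonometric system cannot. Bochkarev [2] proved the same for every uniformly bounded system on an interval, and Kazarian [11] found the sharp lower bound for the measure of the divergence set. Recent extensions [6], [14] retain uniform boundedness. Lower bounds for Lebesgue functions, which concern convergence in norm, are due to Olevskii [19], Bochkarev (see [10]), and Kwapień and Szarek [15]. Rates of pointwise divergence are known for special systems; see Chen [5] and Konyagin [13]. We know of no earlier pointwise divergence theorem reaching up to the Haar size, and of no earlier explicit rate valid for all bounded systems.

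In this paper both are obtained. The only assumption besides (1) concerns the averages
$$Q_n(x)=\frac1n\sum_{j=1}^n g_j^2(x),$$
which have integral one. We call the system *nondegenerate* if there is a set of finite measure on which $Q_n$ does not tend to zero in measure. Every uniformly bounded system on a space of finite measure is nondegenerate, and so is the Haar system.

Theorem 1 shows that every nondegenerate system with $G_n=o(n^{1/2})$ has a divergent expansion. It also locates the divergence and gives a rate, which for bounded systems is any nondecreasing sequence that is $o(\log\log n)$. Theorem 2 constructs complete systems showing that the rates are sharp up to further iterated logarithms. Theorem 3 applies the result to pattern classification.

## II. Divergence Below the Haar Size

We allow the functions to take large values as well, and count only the small ones. Let $\gamma_n>0$ satisfy $r_n=n/\gamma_n^2\to\infty$, and put
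$$V_n(x)=\frac1n\sum_{j=1}^n g_j^2(x)\,1\{|g_j(x)|\le\gamma_n\}.$$
If $G_n=o(n^{1/2})$, we may take $\gamma_n=G_n$, and then $V_n=Q_n$. Completeness is not assumed in this section.

*Theorem 1:* Let $\omega_n\ge1$ be nondecreasing. Assume that either

(a) $\omega_n\log(2\omega_n)=o(\log\log r_n)$, or

(b) $\sup_j|g_j(x)|<\infty$ almost everywhere and $\omega_n=o(\log\log n)$.

Then there is a density $f$ such that, with
$$U=\Big\{x:\ \limsup_{n\to\infty}|S_nf(x)|/\omega_n=\infty\Big\},$$
$V_n$ tends to zero in measure on every subset of $A\setminus U$ of finite measure. In particular, $U$ contains almost every point at which $\liminf V_n>0$.

The choice $\omega_n=1$ always satisfies (a).

*Corollary 1:* If the system is nondegenerate and $G_n=o(n^{1/2})$, then the expansion of some density diverges unboundedly on a set of positive measure. If $\mu(A)<\infty$ and $|g_j|\le G$ for all $j$, then $\mu(U)\ge G^{-2}$ for every $\omega_n$ as in (b).

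The first assertion is immediate. For the second, bounded convergence gives $1=\int Q_n\,d\mu\le G^2\mu(U)+o(1)$. What is new in the second assertion is the rate; compare [11].

The proof of Theorem 1 uses two lemmas. The first is a minoration of Sudakov type (compare [16]). We prove it by combining the perceptron argument [18], used for covering numbers in [23], with the second moment method for mixtures of likelihood ratios [9].

*Lemma 1:* Let $P$ be a probability measure, $M\ge1$ an integer, and $R\ge2$. Call $\psi$ a *test function* if $|\psi|\le1$ and $\int\psi^2dP\le R/M$. Let $T\ge\exp(R^4)$, and let $v_1,\dots,v_T$ satisfy
$$\int\Big(\sum_p c_pv_p\Big)^2dP\le M\sum_pc_p^2\tag{4}$$
for all real $c_p$. Suppose that for each $p$ there is a test function $\psi_p$ with $\int v_p\psi_p\,dP\ge\lambda$. Let $Y_1,\dots,Y_M$ have law $P$ and let $\epsilon_1,\dots,\epsilon_M$ be fair signs, all independent. Then
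$$\mathbf P\Big\{\max_p\frac1M\sum_{i=1}^M\epsilon_iv_p(Y_i)>\frac{\lambda-5}2\Big\}\ge\frac18 .$$

*Proof:* Write $\langle u,v\rangle=M\int uv\,dP$. We first construct $\lceil e^R\rceil$ test functions $\phi_a$ such that $|\langle\phi_a,\phi_b\rangle|\le1$ for $a\ne b$, and such that each satisfies $\int v_p\phi_a\,dP\ge(\lambda-1)/2$ for some $p$.

Suppose that $\phi_1,\dots,\phi_k$ have been found, where $0\le k<e^R$. For each $p$, start with $w=0$. While $|\langle\psi_p-w,\phi_a\rangle|>1$ for some $a\le k$, add $\pm\phi_a/R$ to $w$, with the sign of that inner product. Each step lowers $\langle\psi_p-w,\psi_p-w\rangle$ by more than $1/R$, so there are at most $R^2$ steps. The final $w$ therefore has at most $(2k+1)^{R^2}$ possible values. Since $T>R(3e^R)^{R^2}$, more than $R$ indices give the same $w$.

Fix one of these indices, $p'$. By (4) and duality, $\sum_p(\int v_p\psi_{p'}dP)^2\le R$. Hence one of them, $p$, has $|\int v_p\psi_{p'}dP|\le1$. The function $\phi_{k+1}=(\psi_p-\psi_{p'})/2$ has the required properties.

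Now let $\pi_a=\prod_{i\le M}(1+\epsilon_i\phi_a(Y_i))$, and let $\bar\pi$ be the average of the $\pi_a$. These are likelihood ratios, and
$$\mathbf E\pi_a\pi_b=\Big(1+\int\phi_a\phi_b\,dP\Big)^M\le e^{\langle\phi_a,\phi_b\rangle}.$$
Thus $\mathbf E\bar\pi^2\le e+1<4$. Under the law with density $\pi_a$, the pairs $(\epsilon_i,Y_i)$ remain independent. For the index $p$ associated with $\phi_a$, the average $M^{-1}\sum\epsilon_iv_p(Y_i)$ then has mean at least $(\lambda-1)/2$ and variance at most one. By Chebyshev's inequality, the event $\mathcal B$ in the statement has probability at least $3/4$ under each of these laws. Consequently
$$3/4\le\mathbf E\,\bar\pi1_{\mathcal B}\le2\,\mathbf P(\mathcal B)^{1/2}.\qquad\blacksquare$$

The second lemma is the finite form of Theorem 1.

*Lemma 2:* Let $P$ be a probability measure, and let $n,r\ge3$, $0<c\le1$, $L\ge2$. Suppose that $u_1,\dots,u_n$ satisfy
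$$\int\Big(\sum_jc_ju_j\Big)^2dP\le\sum_jc_j^2,\qquad\sum_ju_j^2(x)\le n\tag{5}$$
for all real $c_j$ and all $x$, and that
$$\sum_j\int u_j^2\,1\{u_j^2\le n/r\}\,dP\ge cn.\tag{6}$$
Suppose also that for all $h\in L^1(P)$ and $z>0$,
$$P\Big\{\max_{m\le n}\Big|\sum_{j\le m}u_j\int hu_j\,dP\Big|>z\Big\}\le\frac Lz\|h\|_1.\tag{7}$$
Then $\log\log r\le CL\log L$. If moreover $|u_j|\le1$ for all $j$, then $\log\log n\le CL$. The constant $C$ depends only on $c$.

*Proof:* We bound certain local Lebesgue functions from above by Lemma 1, and then from below by an energy estimate at many scales.

*Step 1: Kernels.* Put $u(s,x)=u_j(x)$ for $j-1<s\le j$. For an interval $J\subset[0,n]$ define
$$K_J(x,y)=\int_Ju(s,x)u(s,y)\,ds,\qquad t_x(J)=K_J(x,x),\qquad K^*=\sup_J|K_J|.$$
We regard $t_x$ as a clock attached to the point $x$. The Cauchy–Schwarz inequality gives $K_J^2(x,y)\le t_x(J)t_y(J)$. For nonoverlapping intervals $J_p$, (5) and Jensen's inequality give
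$$\int\Big(\sum_pc_pK_{J_p}(x,y)\Big)^2dP(y)\le\sum_pc_p^2\,t_x(J_p).\tag{8}$$

For almost every $y$, the vector $(u_j(y))_{j\le n}$ lies in the support of its distribution. It is then a limit of coefficient vectors of normalized indicator functions. Hence (7) and Fatou's lemma show that, for almost all $(y_1,\dots,y_M)$ and all signs,
$$P\Big\{x:\sup_J\Big|\frac1M\sum_{i=1}^M\epsilon_iK_J(x,y_i)\Big|>z\Big\}\le\frac{2L}z.\tag{9}$$
Taking $M=1$ and integrating, we obtain
$$\iint\min(K^*,a)^2\,dP\,dP\le4La,\qquad a>0.\tag{10}$$

*Step 2: Upper bound.* For the first assertion let $\rho(s,x)=u^2(s,x)$, and for the second let $\rho=1$. In both cases $\rho\ge u^2$ and $\int_0^n\rho\,ds\le n$. Let $M\ge1$ be an integer, $R\ge2$, and $T=\lceil\exp(R^4)\rceil$. Assume that
$$TM\sqrt R\le n.\tag{11}$$
The *windows* of $x$ are the intervals on which $\lfloor M^{-1}\int_0^s\rho(s',x)\,ds'\rfloor$ is constant. They are separated by at most $n/M$ boundary points. Let $w_x(s)$ be the left end of the window containing $s$, and put
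$$H(s,x,y)=K_{[w_x(s),s]}(x,y),\qquad\theta(z)=|z|\,1\{|z|>M/\sqrt R\},$$
$$\Lambda(s,x)=\int\theta(H(s,x,y))\,dP(y).$$
By (8), $\int H^2dP(y)\le M$. It follows that $\Lambda\le\sqrt R$. It also follows that $\Lambda=\int H\psi\,dP(y)$, where $\psi=\operatorname{sgn}(H)1\{|H|>M/\sqrt R\}$ is a test function.

Set $\lambda=5+64L/c$ and
$$B=\Big\{x:\int_0^n\Lambda(s,x)\rho(s,x)\,ds\le(\lambda+1)n\Big\}.\tag{12}$$
If $x\notin B$, then by (11) at least $T$ windows of $x$ contain a point $s$ with $\Lambda(s,x)>\lambda$. Choose one point in each. The corresponding functions $H(s,x,\cdot)$ satisfy (4), by (8). By Lemma 1, for random points and signs the supremum in (9) exceeds $32L/c$ with probability at least $1/8$. Fubini's theorem and (9) now give $P(B^c)\le c/2$.

Put $\beta_j=\int_Bu_j^2\,1\{u_j^2\le n/r\}\,dP$. By (5) and (6), $\beta_j\le1$ and $\sum\beta_j\ge cn/2$. Therefore
$$\sum_j\beta_j^2\ge c^2n/4.\tag{13}$$

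*Step 3: Energy at one scale.* To prove the first assertion, choose
$$\eta=\frac{c^2}{192L},\qquad\kappa=\Big\lfloor\frac{384(\lambda+1)}{c^2}\Big\rfloor+1,\qquad R=(2/\eta)^{2\kappa+4},\qquad M=\lceil\sqrt R\,n/r\rceil.$$
Condition (6) implies $n/r\ge c$, so $M\le2\sqrt R\,n/r$. Suppose that $r\ge2TR$. Then (11) holds, and we shall reach a contradiction.

Let $\tau_k=M(\eta/2)^k$ for $1\le k\le\kappa$, and fix $\tau=\tau_k$. Note that $n/r\le\tau\le\eta M\le n$. For each $x$, divide $1,\dots,n$ into consecutive blocks, starting a new block whenever the next index would raise the sum of $u_j^2(x)$ in the current one above $\tau$. Two adjacent blocks have total sum greater than $\tau$, so there are at most $3n/\tau$ blocks. Discard those whose sum exceeds $\tau$; each of them is a single index.

Let $\chi_{ij}(x)$ indicate that $i$ and $j$ lie in the same remaining block. Let $\mathcal P_{xy}$ consist of the nonempty intersections of a remaining block of $x$ with one of $y$. We identify a block with the union of its intervals $(j-1,j]$. There are at most $6n/\tau$ intervals in $\mathcal P_{xy}$, and each has $|K_J(x,y)|\le\tau$. Although the partitions vary with the points, their common refinement gives a sum of squares:
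$$\iint_{B\times B}\sum_{J\in\mathcal P_{xy}}K_J^2\,dP\,dP=\sum_{i,j}\Big(\int_B\chi_{ij}u_iu_j\,dP\Big)^2\ge\sum_j\beta_j^2\ge\frac{c^2n}4.\tag{14}$$

By (10), the intervals with $|K_J|\le\eta\tau$ contribute at most $(6n/\tau)\,4L\eta\tau=c^2n/8$ to (14). At most $2n/M$ intervals have a window boundary of $x$ or $y$ in their interior. These contribute at most $(2n/M)\,4L\tau\le c^2n/24$. Call all the other intervals *retained*. Summing over the scales, we get
$$\iint_{B\times B}\sum_{k=1}^\kappa\ \sum_{J\text{ retained at scale }k}K_J^2\,dP\,dP\ge\frac{\kappa c^2n}{12}.\tag{15}$$

*Step 4: Addition of scales.* Fix $x$ and $y$, and put
$$F(s)=K_{[0,s]}(x,y),\qquad\delta(s)=\min\{|H(s,x,y)|,|H(s,y,x)|\}.$$
In the interior of a retained interval $J$, $\delta(s)$ is the distance from $F(s)$ to the two constants $F(w_x(s))$ and $F(w_y(s))$. The values of $F$ on $J$ cover an interval of length $h_J=|K_J(x,y)|$. The values within $h_J/8$ of the two constants have measure at most $h_J/2$. Therefore
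$$h_J^2\le2\int_Jh_J\,1\{h_J<8\delta(s)\}\,|F'(s)|\,ds.$$

A given $s$ lies in at most one retained interval of each scale, and at scale $k$ we have $\eta\tau_k<h_J\le\tau_k$. These numbers $h_J$ thus decrease by a factor of at least two from one scale to the next. The sum of those below $8\delta(s)$ is at most $16\delta(s)$. This sum is zero unless $\delta(s)>\eta\tau_\kappa/8\ge M/\sqrt R$. Since $2|F'(s)|\le\rho(s,x)+\rho(s,y)$, we conclude that
$$\sum_k\sum_Jh_J^2\le32\int_0^n\theta(\delta)|F'|\,ds\le16\int_0^n\big[\theta(H(s,x,y))\rho(s,x)+\theta(H(s,y,x))\rho(s,y)\big]ds.$$
Integrate over $B\times B$ and use (12) and (15). The result is $\kappa c^2/12\le32(\lambda+1)$, contrary to the choice of $\kappa$. Hence $r<2TR$, and
$$\log\log r\le5\log R\le CL\log L.$$

*Step 5: Bounded functions.* Now $\rho=1$, all points have the same windows, and every dyadic scale can be used. This step is a local form of the Olevskii–Bochkarev inequality [10], [19]. Choose
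$$\kappa=\lfloor256(\lambda+1+2L)/c^2\rfloor+1,\qquad M=\lceil2^{\kappa+5}/c^2\rceil,\qquad R=M^2,$$
and suppose that (11) holds.

For $\tau=2^k$, $1\le k\le\kappa$, let $I_\tau$ be the set of $s$ for which $J=[s,s+\tau]$ lies in one window. Expanding the square gives
$$\iint_{B\times B}K_J^2\,dP\,dP\ge\sum_{(j-1,j]\subset J}\beta_j^2.$$
For all but at most $4\tau n/M\le c^2n/8$ indices $j$, the set of $s\in I_\tau$ with $(j-1,j]\subset J$ has length $\tau-1\ge\tau/2$. By (13),
$$\frac1\tau\int_{I_\tau}\iint_{B\times B}K_{[s,s+\tau]}^2\,dP\,dP\,ds\ge\frac{c^2n}{16}.\tag{16}$$

On the other hand, $K_J=H(s+\tau)-H(s)$ and $|K_J|\le\tau$. Hence
$$K_J^2\le\min(\tau,2|H(s)|)^2+\min(\tau,2|H(s+\tau)|)^2.$$
As $M/\sqrt R=1$, we also have
$$\sum_{k\ge1}2^{-k}\min(2^k,2|H|)^2\le\min(8|H|,4H^2)\le8\theta(H)+4\min(K^*,1)^2.$$
Sum (16) over $k$ and apply (10) and (12). This gives $\kappa c^2/16\le16(\lambda+1)+32L$, a contradiction. Thus $n<TM^2$, and $\log\log n\le5\log R\le CL$. $\blacksquare$

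*Proof of Theorem 1:* We use the following consequence of Banach's principle and Nikishin's theorem [17], [7, ch. VI]. Consider a sequence of linear maps, continuous in measure, from $L^1(\mu)$ to the measurable functions on a set $\Omega_0$ of finite measure. Suppose that their maximal function $S^*h$ is finite almost everywhere for each $h$. Then for every $\varepsilon>0$ there are $\Omega\subset\Omega_0$ and $C_0\ge2$ such that $\mu(\Omega_0\setminus\Omega)<\varepsilon$ and
$$\mu\{x\in\Omega:S^*h(x)>z\}\le C_0\|h\|_1/z\quad\text{for all }h\text{ and }z>0.\tag{17}$$

Let $S^*h=\sup_n|S_nh|/\omega_n$ and $U(h)=\{S^*h=\infty\}$. By $\sigma$-finiteness, there are densities $f_i$ such that $\bigcup_iU(f_i)$ contains $U(h)$, up to a null set, for every density $h$. Put $f=\sum2^{-i}\alpha_if_i$, where the $\alpha_i$ are independent and uniform on $(0,1)$. If $x\in U(f_i)$ and the other coefficients are fixed, at most one value of $\alpha_i$ makes $S^*f(x)$ finite. By Fubini's theorem, for some choice of the coefficients $U=U(f)$ contains every $U(f_i)$ up to a null set. Normalize $f$ to be a density. For every $h\in L^1$, $S^*h$ is then finite almost everywhere outside $U$.

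Suppose that the conclusion fails. Then there are a set $\Omega_0\subset A\setminus U$ of finite measure and $\varepsilon\in(0,1)$ such that
$$\mu\{x\in\Omega_0:V_n(x)>\varepsilon\}>4\varepsilon$$
for infinitely many $n$. Choose $\Omega$ as in (17), and let $b\ge1/\varepsilon$. In case (b), remove from $\Omega$ a set of measure less than $\varepsilon$ and enlarge $b$ so that $\sup_jg_j^2\le b$ on $\Omega$.

Put $\Omega_n=\Omega\cap\{Q_n\le b\}$. Markov's inequality gives $\mu(\Omega\setminus\Omega_n)\le\varepsilon$, so $\int_{\Omega_n}V_n\,d\mu\ge\varepsilon^2$ for infinitely many $n$. For these $n$, take
$$P=\mu|_\Omega/\mu(\Omega),\qquad u_j=b^{-1/2}g_j1_{\Omega_n}.$$
Since $b\mu(\Omega)\ge1$, conditions (5)–(7) hold with $r=r_n$, $c=\varepsilon^2/(b\mu(\Omega))$, and $L=C_0\omega_n$. In case (b) we also have $|u_j|\le1$. The two assertions of Lemma 2 contradict (a) and (b), respectively. $\blacksquare$

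Because of the truncation in $V_n$, Theorem 1 also applies when no useful bound $G_j$ is available.

*Corollary 2:* Let $\mu$ be a probability measure on the line with infinite compact support, and let $w$ be the density of its absolutely continuous part. There is a density $f\in L^1(\mu)$ whose expansion in the orthonormal polynomials of $\mu$ diverges unboundedly at Lebesgue-almost every point of $\{w>0\}$.

*Proof:* We use standard facts from [22, ch. 3]. The orthonormal polynomials $p_j$ and the second kind polynomials $q_j$ satisfy $a_j|p_{j-1}q_j-p_jq_{j-1}|=1$, where the recurrence coefficients $a_j$ are bounded. The polynomials $a_1q_j$, $j\ge1$, are orthonormal for a measure whose absolutely continuous density $w_1$ is positive almost everywhere on $\{w>0\}$.

Apply Theorem 1 with $\gamma_n=n^{1/4}$ and $\omega_n=1$. If the claim fails, there is a set $\Omega$ of positive length, disjoint from $U$, on which $w$ and $w_1$ are bounded away from zero. The integrals $\int_\Omega(p_j^2+q_j^2)\,dx$ are then bounded. So there is $C$ such that, for each $j$,
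$$p_{j-1}^2+p_j^2+q_{j-1}^2+q_j^2\le C$$
on at least half of $\Omega$. On that half, $p_{j-1}^2+p_j^2\ge1/(Ca_j^2)$. The uniformly bounded functions $n^{-1}\sum_{j<n}p_j^2\,1\{p_j^2\le C\}$ therefore do not tend to zero in measure on $\Omega$. For large $n$ they are at most $V_n$, a contradiction. $\blacksquare$

## III. Systems With the Slowest Divergence

In this section $A=[0,1)$ and $\mu$ is Lebesgue measure.

*Theorem 2:* Let $G_n\ge1$ and $r_n=n/G_n^2$ be nondecreasing, with $r_n\to\infty$, and put $\ell_n=\log\log r_n$ for large $n$. There is a complete orthonormal system satisfying (1) and $1/2\le Q_n\le2$ with the following properties. For all large $n$, all $f\in L^1$, and all $z>0$,
$$\mu\Big\{\max_{m\le n}|S_mf|>z\Big\}\le C\ell_n\|f\|_1/z,\tag{18}$$
where $C$ is an absolute constant. Moreover, for every $f\in L^1$,
$$S_nf=o(\ell_n\log\log\ell_n)\quad\text{almost everywhere.}\tag{19}$$

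Thus, for such $G_n$ and each $\varepsilon>0$, every nondegenerate system satisfying (1) has an expansion that is not $O(\ell_n^{1-\varepsilon})$ on a set of positive measure. For the system of Theorem 2, every expansion is $o(\ell_n^{1+\varepsilon})$ almost everywhere. When $G_n=1$ the functions take only the values $\pm1$. Lemma 2 and (18) then show that the least possible weak type constant for $n$ such functions has exact order $\log\log n$.

*Proof:* We insert signs into the usual recursion for Walsh functions. Identities (22) and (23) below are classical in the Walsh case [21].

*Step 1: Construction.* A dyadic interval of length $2^{-l}$ has *level* $l$. Let $J_l(x)$ be the one containing $x$. Write $\operatorname{av}_J$ for the average over $J$, and put $E_lf(x)=\operatorname{av}_{J_l(x)}f$.

Fix $k\ge0$. Let $l_k$ be the largest integer $l\le k$ with $2^l\le G_{2^k}^2$, and put $d_k=k-l_k$. For $J$ of level $l\in[l_k,k]$ and $0\le q<2^{k-l}$, we define a function $W_{J,q}$ that equals $\pm1$ on $J$ and zero elsewhere. If $l=k$, it is the Haar function of $J$. If $l<k$ and $J$ has halves $J',J''$, put
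$$W_{J,q}=\sigma(J',\bar q)W_{J',\bar q}+(-1)^q\sigma(J'',\bar q)W_{J'',\bar q},\qquad\bar q=\lfloor q/2\rfloor.\tag{20}$$
The signs $\sigma$ will be chosen in Step 2. Their dependence on $k$, and that of $W$, is suppressed.

The functions $W_{J,2\bar q}$ and $W_{J,2\bar q+1}$ are orthogonal and span the same plane as $W_{J',\bar q}$ and $W_{J'',\bar q}$. For each $l$, the functions of level $l$ therefore form an orthogonal basis of the span of the Haar functions of level $k$. The projections $\Pi_{J,q}f=W_{J,q}\operatorname{av}_J(fW_{J,q})$ satisfy
$$\Pi_{J,2\bar q}+\Pi_{J,2\bar q+1}=\Pi_{J',\bar q}+\Pi_{J'',\bar q}.\tag{21}$$

Let $g_1=1$. For $2^k<j\le2^{k+1}$, let $g_j$ run through the functions $2^{l_k/2}W_{J,q}$ of level $l_k$, ordered by $J$ and then by $q$. This system is complete and orthonormal, and it satisfies (1). Since $Q_{2^k}=1$, we have $1/2\le Q_n\le2$.

Write $\Sigma_{J,q}=\sum_{q'<q}\Pi_{J,q'}$. Let $J$ have level $l$, let $q<2^{k-l}$, and put $q_i=\lfloor q/2^{i-l}\rfloor$. Repeated use of (21) gives, for $x\in J$,
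$$\Sigma_{J,q}f(x)=\sum_{l\le i<k,\ q_i\text{ odd}}\Pi_{J_i(x),q_i-1}f(x).\tag{22}$$
On $J_i(x)$ we have $W_{J,q}=\pm W_{J_i(x),q_i}$. Using (21) once more, we find that
$$\Sigma_{J,q}f=W_{J,q}\sum_{l\le i<k,\ q_i\text{ odd}}(E_{i+1}-E_i)(W_{J,q}f).\tag{23}$$
At a point $x$, a partial sum with index in $(2^k,2^{k+1}]$ equals either $E_{k+1}f(x)$ or $E_kf(x)+\Sigma_{J,q}f(x)$, where $J=J_{l_k}(x)$ and $q<2^{d_k}$.

*Step 2: Choice of signs.* Suppose that $d=d_k\ge1$, and let $s=s_k$ be the least integer with $Z=2^s\ge8d^3$. We claim that the signs can be chosen to have the following property.

(R) Let $J$ have level $l\in[l_k,k-s]$. If $\operatorname{av}_I|h|\le1$ for all $Z$ subintervals $I\subset J$ of level $l+s$, then $|\operatorname{av}_J(hW_{J,q})|\ge1/d$ for at most $d^2Z\le16d^5$ values of $q$.

The signs inside different intervals of level $l_k$ can be chosen separately. Fix one such interval and choose its signs independently at random.

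For all $q$ with a given value of $q^*=\lfloor q/Z\rfloor$, the coefficient in (R) is unchanged if $h$ is replaced by $\sum_I\Pi_{I,q^*}h$. This function is bounded by one. By Bessel's inequality, at most $d^2$ of these coefficients reach $1/d$ in absolute value. If (R) fails, there are therefore indices $q^{(1)},\dots,q^{(Z)}$ with distinct values of $q^*$, and signs $e_a$, such that
$$\operatorname{av}_J\Big(h\sum_ae_aW_{J,q^{(a)}}\Big)\ge Z/d.$$
The inner sum takes opposite values on the two halves of each interval of level $k$. Hence there are points $y_I\in I\cap2^{-k-1}\mathbb Z$ with
$$\sum_I\sum_{a=1}^Ze_aW_{J,q^{(a)}}(y_I)\ge Z^2/d.\tag{24}$$

Fix $J$, the indices, the $e_a$, and the $y_I$. By (20), each term in (24) contains exactly one sign of level $l+s$, namely $\sigma(I,\lfloor q^{(a)}/Z\rfloor)$. These $Z^2$ signs are distinct. Conditioning on the other signs and applying Hoeffding's inequality, we see that (24) has probability at most $\exp(-Z^2/(2d^2))\le e^{-4dZ}$. The number of choices is at most $2^d2^{dZ}2^Z2^{dZ}\le e^{3dZ}$. So (R) holds with positive probability.

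*Step 3: Maximal inequality.* Fix a large $n$, and consider only $k$ with $2^k<n$. Now put $d=\lceil\log_2(2r_n)\rceil$, and let $s$ be the least integer with $2^s\ge8d^3$. Then $d_k\le d$, $s_k\le s$, and $s+\log d=O(\ell_n)$.

Assume that $\|f\|_1\le1$, and let $\nu$ be the first $l$ with $E_l|f|>1$. Then $E_{l\wedge\nu}|f|\le2$ and $\mu\{\nu<\infty\}\le\|f\|_1$. Call a triple $(k,J,q)$ *large* if $d_k\ge1$, $q$ is even, $J$ has level $l\in[l_k,k-s_k]$, and
$$\big|\operatorname{av}_J\big(f\,1\{\nu>l+s_k\}W_{J,q}\big)\big|\ge1/d_k.\tag{25}$$
By (R), each pair $(k,J)$ occurs in at most $16d^5$ large triples.

The factor multiplying $f$ in (25) is a combination of Haar functions of level $k$. We may therefore replace $f$ there by $\Delta_k=E_{k+1}f-E_kf$. For a large triple it follows that $\operatorname{av}_J(|\Delta_k|1\{\nu>k-d\})\ge1/d$, and so
$$\mu(J)\le4d^2\int_J\Delta_k^2\,1\{\nu>k\}+2d\int_J|\Delta_k|\,1\{k-d<\nu\le k\}.$$
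The functions $\Delta_k1\{\nu>k\}$ are the differences of the stopped martingale, so their squared $L^2$ norms sum to at most $2\|f\|_1$. Also
$$\sum_k\int|\Delta_k|\,1\{k-d<\nu\le k\}\le2\sum_k\int|f|\,1\{k-d<\nu\le k\}\le2d\|f\|_1.$$
At most $d$ levels occur for each $k$. Consequently
$$\sum_{\text{large }(k,J,q)}\mu(J)\le192d^8\|f\|_1.\tag{26}$$

Consider (22) at a point where $\nu=\infty$. The terms with $i>k-s_k$ have absolute values summing to at most $s$. Any other term that does not come from a large triple is bounded by
$$1/d_k+2E_i1\{i<\nu\le i+s\}.$$
If some term comes from a large triple, take the one $(k,J,q)$ of least level. This term and all later ones sum to $\Sigma_{J,q+1}f$. Thus, on $\{\nu=\infty\}$,
$$\max_{m\le n}|S_mf|\le2+s+\Gamma+\max_{\text{large}}|\Sigma_{J,q+1}f|,\qquad\Gamma=2\sum_{i\ge0}E_i1\{i<\nu\le i+s\}.\tag{27}$$

Let $p\ge2$. The dual form of Doob's inequality [8] states that $\|\sum E_iz_i\|_p\le p\|\sum z_i\|_p$ for $z_i\ge0$. It gives $\int\Gamma^p\le(2ps)^p\|f\|_1$, whence
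$$\mu\{\Gamma>2eps\}\le e^{-p}\|f\|_1.$$

For $p'\ge2$, a martingale transform with multipliers in $[-1,1]$ has $L^{p'}$ norm at most $p'-1$ [3]. Apply this on $J$ to the martingale in (23), stopped at $\nu$, which is bounded by two. For each large triple we obtain
$$\mu\{\nu=\infty,\ |\Sigma_{J,q+1}f|>2ep'\}\le e^{-p'}\mu(J).$$
Take $p'=p+\log(192d^8)$ and use (26) and (27). After rescaling, we have for all $f\in L^1$, $\alpha>0$, and $p\ge2$,
$$\mu\Big\{\sup_lE_l|f|\le\alpha,\ \max_{m\le n}|S_mf|>Cp\,\ell_n\alpha\Big\}\le2e^{-p}\|f\|_1/\alpha.\tag{28}$$
If $\|f\|_1>\alpha$, the set on the left is empty. Since $\mu\{\sup_lE_l|f|>\alpha\}\le\|f\|_1/\alpha$, the choice $p=2$ proves (18).

Subtracting a dyadic step function from $f$ does not affect the upper limit of $|S_nf|/(\ell_n\log\log\ell_n)$. We may therefore assume that $\|f\|_1\le\alpha^2$. For large $i$, apply (28) with $p=2\log i$ at the last $n$ for which $\ell_n\le2^i$. By the Borel–Cantelli lemma, the upper limit is at most $C'\alpha$ outside a set of measure $\alpha$. Letting $\alpha\to0$ proves (19). $\blacksquare$

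## IV. Pattern Classification Procedures

Consider two classes with prior probabilities $p_1,p_2$ and densities $f_1,f_2$. The Bayes rule selects class 1 where $D=p_1f_1-p_2f_2\ge0$. In a learning sequence, let $\xi_i=1$ or $-1$ according as $X_i$ comes from class 1 or class 2. Inserting the factor $\xi_i$ into the sums in (2) gives empirical decision functions $\tilde D_n$ and $\hat D_n$. The latter is the recursive form displayed at the end of [20].

*Theorem 3:* Let $\mu(A)<\infty$, and let the system be complete and nondegenerate, with $G_n=o(n^{1/2})$. Let $U$ be the set of positive measure given by Theorem 1 for $\gamma_n=G_n$ and $\omega_n=1$. There are $p_1,p_2,f_1,f_2$ such that, at almost every $x\in U$, $D(x)\ne0$ and
$$\limsup_{n\to\infty}\mathbf P\{\text{the empirical decision at }x\text{ differs from the Bayes decision}\}=1.$$
This holds for $\hat D_n$ with $N(n)=\lceil\log_2n\rceil$. It holds for $\tilde D_n$ with every nondecreasing $N(n)$ that takes all large integer values and satisfies $N^4(n)/n\to0$.

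*Proof:* Put $\bar S_n=n^{-1}\sum_{i\le n}S_{\lceil\log_2i\rceil}$, with $S_0=0$. Since $S_k=2\bar S_{2^k}-\bar S_{2^{k-1}}$, the density $f$ of Theorem 1 satisfies $\sup_n|\bar S_nf|=\infty$ on $U$.

Finite combinations of the $g_j$ are dense in $L^1$, and each $\bar S_n$ is bounded from $L^1$ to $L^\infty$. By approximating small multiples of $f$, we find finite combinations $h_i$ with $\|h_i\|_1\le2^{-i}$ and $\sup_n|\bar S_nh_i|>i$ on $U$ outside a set of measure $2^{-i}$. Let
$$D=\sum_i\alpha_ih_i+\sum_j\alpha_j'\,2^{-j}g_j,$$
where all coefficients are independent and uniform on $[-1,1]$. Both series converge absolutely in $L^1$ and almost everywhere.

For almost every $x\in U$ and all large $i$, some $n$ has $|\bar S_nh_i(x)|>i$. The other terms of $\bar S_nD(x)$ have a symmetric sum that is independent of $\alpha_i$. Hence $\bar S_nD(x)\ge i/2$ with probability at least $1/8$. It follows that $\sup_n\bar S_nD(x)=\infty$ with probability at least $1/8$. This is a tail event, because each single term has bounded partial sums, so its probability is one. By symmetry, $\inf_n\bar S_nD(x)=-\infty$ with probability one. Also $D(x)\ne0$ with probability one, since some $g_j(x)\ne0$.

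By Fubini's theorem, one choice of $D$ has these three properties almost everywhere on $U$. As $\bar S_nD$ is an average of partial sums, $S_nD$ is also unbounded in both directions there. Scale $D$ so that $\|D\|_1=1/2$, and put
$$p_1f_1=|D|+D/2,\qquad p_2f_2=|D|-D/2.$$
Then $\mathbf E\hat D_n=\bar S_nD$ and $\mathbf E\tilde D_n=S_{N(n)}D$. Both variances are at most $N^2(n)G_{N(n)}^4/n$, which tends to zero. Chebyshev's inequality completes the proof. $\blacksquare$

The same variance bound shows that, for these truncations, the estimates (2) of the density in Theorem 1 are inconsistent at every point of $U$.

## V. Concluding Remarks

Nondegeneracy cannot be dropped from Corollary 1. Let $G_n\ge\sqrt2$ increase to infinity arbitrarily slowly. On $F_k=[2^{-k},2^{1-k})$, take the orthonormal basis consisting of the first $2^{m_k}$ Walsh functions followed by the finer Haar functions. At stage $k$, list the Walsh functions of $F_k$, and then the next unused Haar function of each of $F_1,\dots,F_{k-1}$. Choose $m_k$ so large that $G_{2^{m_k}}$ exceeds both $2^{(k+1)/2}$ and the bounds of these Haar functions. The resulting system is complete and satisfies (1). On each $F_k$ its late partial sums are Haar sums, so every expansion converges almost everywhere.

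Theorem 3 concerns decisions at individual points. It does not exclude convergence of the integrated risk. Nor does it cover the recursive procedure with faster truncations, where the averaging in (2) may restore convergence although (3) fails.

Finally, two small gaps remain in the rates. We do not know whether the factor $\log(2\omega_n)$ can be removed from condition (a), or whether a suitable system removes the factor $\log\log\ell_n$ from (19).
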